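\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\let\le=\leqslant
\let\ge=\geqslant
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\res}{{\upharpoonright}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Majorities and unions of random sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Levin--Schnorr theorem tells us, in terms of complexity, which sequences may come from one random source. We ask the same question for several sources that are random separately but may depend on each other in any way. We prove that a binary sequence is the bitwise majority of finitely many Martin-L\"of random sequences if and only if, for some $c>0$, its restriction to every finite set $A$ of positions has prefix complexity at least $c|A|-O(1)$. We also show that a set whose finite subsets $A$ have complexity at least $|A|\log(L/p)-O(1)$ is covered by two Bernoulli random sets of density $p$, though not always by one; here $p\in(0,1)$ is rational and $L$ is an absolute constant. Finally, we characterize finite sums of Martin-L\"of random Gaussian sequences.
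\end{abstract}

\section{Introduction}

Imagine a committee that votes on an infinite list of questions. Each member claims to vote by tossing a fair coin, and the record of each member, taken alone, is indeed Martin-L\"of random. However, the members may have agreed on their records in advance, so nothing is known about the dependence between them. We see only the decisions of the majority. Which sequences of decisions are consistent with this story?

The decisions need not be random. Three members can arrange that three quarters of the decisions are positive, or that the decisions come in equal pairs. Still, a committee cannot do whatever it wants. If every decision is positive, some member votes ``yes'' too often. More generally, on each finite set of questions some member agrees with the majority noticeably more often than half of the time. So a short description of many decisions would reveal that this member is not random. We show that this is the only obstacle:
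\begin{quote}
\emph{a sequence $\beta$ is the bitwise majority of finitely many Martin-L\"of random sequences if and only if there is some $c>0$ such that $K(\beta\res A)\ge c|A|-O(1)$ for all finite $A\subset\N$.}
\end{quote}
Here $K$ is prefix complexity, and $\beta\res A$ is a finite function, so it includes both the positions and the bits. Conditions of this type were studied by Rumyantsev~\cite{rumyantsev}. For $c=1$ the condition is a known form of the Levin--Schnorr criterion of randomness (see~\cite{suv}). Our result says what it means when $1$ is replaced by an unspecified positive constant.

The question is suggested by the last section of the paper of Bienvenu, Hoyrup and Shen~\cite{bhs}. They ask what can be seen at the output of a non-deterministic device with a random input, and give a general answer in terms of randomness with respect to a class of measures. Such an answer refers to all the tests for this class, and one would like to have a complexity criterion as well. For one of their two examples, paths in random trees, there is a criterion in terms of a priori probability~\cite{miller-rute}. The other example is the class of \emph{$p$-sparse} sets~\cite{sparse}, i.e., subsets of sets that are random for the Bernoulli measure $B_p$. Finite subsets $A$ of a $p$-sparse set satisfy $K(A)\ge |A|\log(1/p)-O(1)$. We will see that the converse is false, but becomes true (for rational $p$, and up to a constant factor in $p$) if we allow two dependent random sets instead of one.

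Sums and unions of dependent random objects are the subject of Talagrand's convexity problems~\cite{tal95,tal10}, which were solved recently. Hua, Song and Tudose~\cite{hst}, building on~\cite{song}, proved that a centered $1$-subgaussian vector is a sum of a bounded number of standard Gaussian vectors. Mazhar~\cite{mazhar} gave a constructive solution of the corresponding geometric problem. The fractional version of the problem about unions was solved by Li~\cite{li}, and the integral one in~\cite{openai-convex}. We borrow two ideas from these papers: to represent a point as the barycenter of a log-concave part of the Gaussian measure~\cite{hst}, and to use couplings with negative weights~\cite{li} (see also~\cite{friedgut}).

Two difficulties remain. First, a randomness test is not given to us at once; it is enumerated. If we apply a finite theorem at each stage, we get unrelated witnesses, and their total cost is not bounded. Second, Gaussian variables are unbounded. When they are replaced by a bounded number of bits, errors appear at some positions, while the majority has to be right at every position.

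Section~\ref{sec:convex} deals with the first difficulty. In Section~\ref{sec:majority} we deal with the second one and prove the criterion for majorities. In Section~\ref{sec:remarks} we consider other voting rules, sparse sets, and sums of Gaussian sequences.

\section{Gaussian tests and convex sets}\label{sec:convex}

We assume that the reader knows the basic facts about prefix complexity and randomness tests~\cite{suv,classes}. In particular, a point is random (this always means Martin-L\"of random) if and only if every non-negative lower semicomputable function with finite integral is finite at this point, and one universal function is enough. The function $K$ is fixed, and absolute constants may depend on its choice. Logarithms are binary, and $[n]=\{0,\ldots,n-1\}$.

By a \emph{vector} we mean a real sequence with finitely many non-zero terms, and $\R^n$ is identified with the set of vectors supported in $[n]$. We write $|v|$ for the Euclidean norm and $B(v,\varepsilon)$ for a closed ball. The standard Gaussian measures on $\R^\N$ and $\R^n$ are denoted by $\gamma$ and $\gamma_n$. The \emph{width} of a finite non-empty set $S$ of vectors is
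$$w(S)=\int\max_{u\in S}\ip uy\,d\gamma(y)\ge0.$$
The width of an infinite set is the supremum of the widths of its finite subsets. A random vector in $\R^n$ is \emph{strongly log-concave} if it has a log-concave density with respect to $\gamma_n$. We use three classical facts.

\begin{itemize}
\item[(G1)] There is an absolute integer $\rho\ge3$ such that the following holds. If $u_1,\ldots,u_N$ are at distance at least $\varepsilon$ from each other, and $S_l\subset B(u_l,\varepsilon/\rho)$ are finite and non-empty, then
$$w(S_1\cup\ldots\cup S_N)\ge(\varepsilon/\rho)\sqrt{\log N}+\min_l w(S_l).$$
This is Talagrand's form of the Sudakov inequality~\cite[Section 2.10]{tal21}.

\item[(G2)] A strongly log-concave vector $Y$ is distributed as the image of a standard Gaussian vector under a $1$-Lipschitz mapping~\cite{caffarelli}. Hence it satisfies the Gaussian concentration inequality: if $F$ is $D$-Lipschitz and $s\ge0$, then
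$$\Pr[F(Y)\le\E F(Y)-s]\le e^{-s^2/(2D^2)}.$$

\item[(G3)] Integrating a log-concave function over some of its variables gives a log-concave function~\cite{prekopa}.
\end{itemize}

Let us measure how well a vector $v$ can be approximated by simple ones. For $j\ge0$, let $\Delta_j(v)$ be the distance from $v$ to the finite set that consists of $0$ and all rational vectors $u$ with $K(u)\le2^j$. Let
$$\Gamma(v)=\sum_{j\ge0}2^{j/2}\Delta_j(v).$$
The terms are continuous and non-negative, so $\Gamma$ is lower semicontinuous on each $\R^n$.

We need a version of Talagrand's majorizing measure theorem for enumerable sets. The proof follows his partitioning argument~\cite{tal21}; for the connection between this theorem and code lengths see~\cite{chu-raginsky}.

\begin{proposition}\label{pr:chaining}
Let $D>0$ be rational, and let a program $\pi$ enumerate a set $T$ of rational vectors of norm at most $D$. Then for all $v\in T$ we have
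$$\Gamma(v)=O\bigl(w(T)+D\sqrt{K(\pi,D)}\bigr),$$
with an absolute constant.
\end{proposition}

\begin{proof}
We may assume that $w(T)$ is finite. Let $T_s$ be the finite part of $T$ enumerated by stage $s$. Fix $v\in T$ and a stage $s_0$ such that $v\in T_{s_0}$. For $j\ge-1$ let
$$\varepsilon_j=D\rho^{-j},\qquad w_j=w\bigl(T_{s_0}\cap B(v,\varepsilon_j)\bigr),$$
and for $j\ge0$ let $d_j=1+(w_{j-1}-w_{j+2})/\varepsilon_j$. The numbers $w_j$ do not increase and lie between $0$ and $w(T)$, so
\begin{equation}\label{eq:telescope}
\sum_{j\ge0}\varepsilon_jd_j\le2D+3w(T).
\end{equation}
Given $D$, $j$ and a finite non-empty set $S$ of rational vectors, we can compute an integer $W_j(S)$ such that $|\varepsilon_jW_j(S)-w(S)|\le\varepsilon_j$. Let $\ell_j=W_j(T_{s_0}\cap B(v,\varepsilon_{j+2}))$. Then
\begin{equation}\label{eq:levels}
|\ell_0|\le1+w(T)/D,\qquad|\ell_j-\rho\ell_{j-1}|\le d_j+\rho\quad(j\ge1).
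\end{equation}

We construct rational vectors $u_j$ with $|u_j-v|\le\varepsilon_j$, starting from $u_0=0$. Knowing $\pi,D,j,u_j,\ell_j$, one can generate the following list. At stage $s$, look through the points $u\in T_s\cap B(u_j,\varepsilon_j)$ in some fixed order. Append $u$ to the list if $W_j(T_s\cap B(u,\varepsilon_{j+2}))\ge\ell_j$ and $u$ is at distance more than $\varepsilon_{j+1}$ from all the points already listed.

At stage $s_0$ the point $v$ is considered and satisfies the first condition. So by the end of this stage the list contains a point at distance at most $\varepsilon_{j+1}$ from $v$. Call this point $u_{j+1}$, and let $N_j$ be its number in the list.

For each of the first $N_j$ points $u$ of the list, the set $T_{s_0}\cap B(u,\varepsilon_{j+2})$ has width at least $\varepsilon_j\ell_j-\varepsilon_j\ge w_{j+2}-2\varepsilon_j$. All these sets lie in $B(v,3\varepsilon_j)\subset B(v,\varepsilon_{j-1})$. By (G1),
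$$w_{j-1}\ge\varepsilon_{j+2}\sqrt{\log N_j}+w_{j+2}-2\varepsilon_j,$$
so $\log N_j=O(d_j^2)$.

The vector $u_j$ can be computed from $\pi$, $D$, $j$ and the numbers $\ell_i,N_i$ for $i<j$. Using~\eqref{eq:levels} to encode the $\ell_i$, we get $K(u_j)\le\kappa_j^2$, where
$$\kappa_j=C\bigl(\sqrt{K(\pi,D)}+w(T)/D+d_0+\ldots+d_{j-1}\bigr)$$
and $C$ is absolute. Hence $\Delta_m(v)\le\varepsilon_j$ whenever $2^{m/2}\ge\kappa_j$, and $\Delta_m(v)\le\varepsilon_0$ for all $m$. The sequence $\kappa_j$ increases to infinity, and the sum of the numbers $2^{m/2}$ that are less than $\kappa_{j+1}$ is at most $4\kappa_{j+1}$. Therefore
$$\Gamma(v)\le4\sum_j\varepsilon_j\kappa_{j+1}=O\Bigl(D\sqrt{K(\pi,D)}+w(T)+\sum_j\varepsilon_jd_j\Bigr),$$
and it remains to use~\eqref{eq:telescope}.
\end{proof}

By a \emph{Gaussian test} we mean a sequence of uniformly computable functions $t_n\colon\R^n\to[0,\infty)$, each with an upper bound computable from $n$, such that $\int t_n\,d\gamma_n\le1$ and $t_n\le t_{n+1}$. (In the last inequality both functions are considered on $\R^\N$.)

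The next proposition is our main tool. A point may be very far from random and still be the mean of a concentrated distribution on which the test is small. The bound for the test will not depend on the dimension.

\begin{proposition}\label{pr:barycenter}
There is an absolute constant $L_0\ge1$ with the following property. For every Gaussian test $(t_n)$ and every $C>0$ there is a number $M$ such that the following holds for all $n$. If a non-empty convex set $G\subset\R^n$ satisfies
\begin{equation}\label{eq:target}
\inf_{x\in G}\ip vx\le\Gamma(v)/L_0+C|v|\qquad\text{for all }v\in\R^n,
\end{equation}
then there is a strongly log-concave vector $Y$ in $\R^n$ with $\E Y\in G$ and $\E\,t_n(Y)\le M$.
\end{proposition}

\begin{proof}
Let $t=\sup_nt_n$, and let $m$ be a large integer to be chosen later. We start with the entire space and cut off a half-space whenever the test is seen to be large, on average, on what remains of this half-space.

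\emph{The construction.} For a vector $v$ let $H_v=\{y\in\R^\N\mid\ip vy>1\}$. Let $v_1,v_2,\ldots$ be a computable list of all non-zero rational vectors. We construct polyhedra $\R^\N=P_0\supset P_1\supset\ldots$ and enumerate a set $T$. To \emph{cut} $v$ means to put $v$ into $T$ and to remove $H_v$ from the current polyhedron.

At stage $s$ we attend to some index $l$, in such a way that each index is attended to infinitely often. We compute the number
\begin{equation}\label{eq:cut}
\int_{P_s\cap H_{v_l}}t_s\,d\gamma+2^{-l}-2^m\gamma(P_s\cap H_{v_l})
\end{equation}
with precision $2^{-s}$. If this shows that the number is positive, and $v_l$ has not been cut yet, we cut it. After that we also cut the two vectors $\pm e_s/(s+m)$, where $e_s$ is the $s$-th basis vector. Let $P=\bigcap_sP_s$. All coordinates are bounded on $P$.

A cut of the first kind removes a set whose measure is at most $2^{-m}$ times the sum of $2^{-l}$ and the integral of $t$ over this set. These sets are disjoint, and each $l$ is used at most once. So their total measure is at most $2\cdot2^{-m}$. For large $m$, the cuts of the second kind remove at most $2^{-m}$. Thus
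$$\gamma(P)\ge1-3\cdot2^{-m}.$$
If $v_l$ is never cut, we may pass to the limit in~\eqref{eq:cut} and get
$$\int_{P\cap H_{v_l}}t\,d\gamma+2^{-l}\le2^m\gamma(P\cap H_{v_l}).$$
This has two consequences.
\begin{itemize}
\item[(a)] Every non-zero rational $v$ with $\gamma(P\cap H_v)=0$ belongs to $T$.
\item[(b)] $\int_{P\cap H}t\,d\gamma\le2^m\gamma(P\cap H)$ if $H$ is the entire space or an open half-space that depends on finitely many coordinates.
\end{itemize}
Indeed, (b) holds for $H=H_v$ with rational $v$, since $P\cap H_v$ is empty if $v$ is cut. By dominated convergence it holds for real $v$. Any other $H$ has measure at least $1/2$, and then the right-hand side exceeds $1$ for large $m$.

\emph{The vectors that are cut.} For $v\in T$ we have $\gamma(H_v)\le3\cdot2^{-m}$. For large $m$ this implies $|v|\le D$, where $D=2/\lfloor\sqrt m\rfloor$. For finite non-empty $S\subset T$, the function $\max_{v\in S}\ip vy$ is $D$-Lipschitz in $y$ and does not exceed $1$ on $P$. So (G2) gives $w(T)\le1+2D$. A program $\pi$ that enumerates $T$ can be computed from $m$, so $K(\pi,D)\le m$ for large $m$. Now Proposition~\ref{pr:chaining} gives an absolute constant $L_1\ge1$ such that, for all sufficiently large $m$,
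$$\Gamma(v)\le L_1\qquad\text{for all }v\in T.$$
Fix such an $m$ for which also $CD\le1/3$. Let $L_0=3L_1$ and $M=2^m$.

\emph{A point of $G$ survives.} Now let $n$ and $G$ be given. Restrict $\gamma$ to $P$ and project it to $\R^n$; call the resulting measure $\nu$. Its density with respect to $\gamma_n$ is the limit of the similar densities for the $P_s$, so it is log-concave by (G3). The support $Z$ of $\nu$ is a compact convex set with $\gamma_n(Z)>1/2$.

Assume that $G$ misses the interior of $Z$. Then some non-zero $v\in\R^n$ satisfies
$$\sup_{y\in Z}\ip vy\le\inf_{x\in G}\ip vx.$$
The left-hand side is positive because $\gamma_n(Z)>1/2$, so we may assume that it equals $1$. Since $Z$ is bounded, $v$ is a limit of non-zero rational vectors $v'\in\R^n$ such that $\ip{v'}y\le1$ on $Z$. They belong to $T$ by (a). Hence $|v|\le D$ and, by lower semicontinuity, $\Gamma(v)\le L_1$. Then~\eqref{eq:target} gives $1\le2/3$, a contradiction. So there is a point $x\in G$ in the interior of $Z$.

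\emph{This point is a barycenter.} The last step is known in the theory of zonoids~\cite{koshevoy-mosler}; here is a direct argument. Consider the function
$$\Phi(u)=\int\max\bigl(0,\,1+\ip u{y-x}\bigr)\,d\nu(y),\qquad u\in\R^n.$$
It tends to infinity with $|u|$, since $x$ is an interior point of the support. It is differentiable, since hyperplanes have measure zero. At a point $u$ where $\Phi$ is minimal we therefore have
$$\int_H(y-x)\,d\nu(y)=0,\qquad H=\{y\mid1+\ip u{y-x}>0\}.$$
The set $H$ is open and contains $x$, so $\nu(H)>0$. Let $Y$ be distributed according to $\nu$ conditioned on $H$. Then $Y$ is strongly log-concave, $\E Y=x$, and $\E\,t_n(Y)\le M$ by (b).
\end{proof}

\section{Majorities}\label{sec:majority}

In this section bits are $\pm1$, and randomness refers to the uniform measure on $\{\pm1\}^\N$. For odd $k$, the \emph{majority} of sequences $\alpha^1,\ldots,\alpha^k$ is the sequence whose $i$-th term is the sign of $\alpha^1_i+\ldots+\alpha^k_i$. The sequences $\alpha^j$ need not be distinct.

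\begin{theorem}\label{th:main}
\textup{\textbf{(i)}}~If $\beta$ is the majority of $k$ random sequences, then
$$K(\beta\res A)\ge|A|/(2k^2)-O(1)\qquad\text{for all finite }A\subset\N.$$

\textup{\textbf{(ii)}}~For every $c\in(0,1]$ there is an odd number $k=O(c^{-12})$ such that every sequence $\beta$ that satisfies
\begin{equation}\label{eq:complex}
K(\beta\res A)\ge c|A|-O(1)\qquad\text{for all finite }A\subset\N
\end{equation}
is the majority of $k$ random sequences.
\end{theorem}

The $O(1)$ terms may depend on $\beta$, but the number $k$ in (ii) depends only on $c$. We make no attempt to optimize the exponent.

\begin{proof}[Proof of \textup{(i)}]
Let $\phi$ be a function from a finite set $A$ to $\{\pm1\}$. Say that $\alpha$ \emph{supports} $\phi$ if $\sum_{i\in A}\phi_i\alpha_i\ge|A|/k$. By Hoeffding's inequality this happens with probability at most $2^{-|A|/(2k^2)}$. So the sum of $2^{-K(\phi)+|A|/(2k^2)}$ over all $\phi$ supported by $\alpha$ is a lower semicomputable function of $\alpha$ with integral at most $1$. It is finite for each of our $k$ sequences. Since $\beta_i\sum_j\alpha_i^j\ge1$ for all $i$, each restriction $\beta\res A$ is supported by one of them, and the claim follows.
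\end{proof}

For (ii) we need two propositions. The first one converts~\eqref{eq:complex} into the assumption of Proposition~\ref{pr:barycenter}.

\begin{proposition}\label{pr:signs}
Assume that $\beta$ satisfies~\eqref{eq:complex} and that $1/c$ is an integer. Then there is a number $C$ such that
$$\sum_i|v_i|\le46\,c^{-3/2}\,\Gamma(v)+C|v|$$
for every vector $v$ with $\beta_iv_i\ge0$ for all $i$.
\end{proposition}

\begin{proof}
Let $\delta=c^2/64$. The binary entropy of $\delta$ is at most $2\sqrt\delta=c/4$. Let $N_j=2^{j+1}/c$.

Fix $j$, write $N=N_j$ and $\Delta=\Delta_j(v)$, and let $u$ be a vector at which this distance is attained. Let $A$ be the set of positions of the $N$ largest numbers $|u_i|$ (ties are broken in favor of smaller positions), and let $h$ be the smallest of these numbers. We claim that
\begin{equation}\label{eq:height}
h\le\Delta/\sqrt{\delta N}\qquad\text{if }j\ge j_0,
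\end{equation}
where $j_0$ does not depend on $v$.

We may assume that $h>0$. Let $A'$ be the set of $i\in A$ where the sign of $u_i$ differs from $\beta_i$. If $|A'|\le\delta N$, we can describe $\beta\res A$ by giving $u$, $j$, $c$ and the number of $A'$ among the subsets of $A$ of size at most $\delta N$. Then
$$K(\beta\res A)\le2^j+cN/4+O(\log N)=3cN/4+O(\log N),$$
which contradicts~\eqref{eq:complex} for large $j$. So $|A'|>\delta N$. On $A'$ we have $|u_i-v_i|\ge h$, and~\eqref{eq:height} follows.

The inequality $|u_i-v_i|>\Delta/\sqrt N$ holds for fewer than $N$ positions. Outside these positions and $A$, we have
$$|v_i|\le h+\Delta/\sqrt N\le16\Delta/(c\sqrt N).$$
Now sort the numbers $|v_i|$ in decreasing order. For $j\ge j_0$, the terms with ranks from $2N_j$ to $2N_{j+1}-1$ contribute at most
$$2N_j\cdot\frac{16\Delta_j(v)}{c\sqrt{N_j}}\le46\,c^{-3/2}\,2^{j/2}\Delta_j(v).$$
The terms with ranks below $2N_{j_0}$ contribute at most $\sqrt{2N_{j_0}}\,|v|$.
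\end{proof}

The second proposition will be used to correct errors. It provides a group of voters that is almost unanimous on a given thin set of questions and almost tied on all the others.

\begin{proposition}\label{pr:correction}
Let $r\ge3$ be odd, let $\beta\in\{\pm1\}^n$, and let $E\subset\{\pm1\}^n$ have uniform measure at most $\varepsilon$. Let $S$ be a random subset of $[n]$ such that
$$\Pr[U\subset S]\le q^{|U|}\quad\text{for all }U\subset[n],\qquad\text{where }q=r^{-2}4^{-r}.$$
Then, with probability at least $1-4r^3\varepsilon$, there exist $\omega^1,\ldots,\omega^r\in\{\pm1\}^n\setminus E$ such that
\begin{equation}\label{eq:correction}
\beta_i\sum_h\omega_i^h\ge r-2\quad\text{for }i\in S,\qquad\Bigl|\sum_h\omega_i^h\Bigr|=1\quad\text{for }i\notin S.
\end{equation}
\end{proposition}

\begin{proof}
For each $i$, let $m_i=(m_i^1,\ldots,m_i^r)$ be a uniformly random arrangement of one zero, $(r-1)/2$ plus ones and $(r-1)/2$ minus ones. These choices are independent of each other and of $S$.

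Fix for a moment $S$ and all the $m_i$. We define signed measures $\lambda_i$ on $\{\pm1\}^r$ with total mass $1$ and mean $m_i$.
\begin{itemize}
\item For $i\notin S$, replace the zero in $m_i$ by a fair random bit, and let $\lambda_i$ be the distribution of the result.
\item For $i\in S$ and $h=1,\ldots,r$, give weight $(1-\beta_im_i^h)/2$ to the string that has $-\beta_i$ at place $h$ and $\beta_i$ elsewhere. Give the remaining (negative) weight $1-r/2$ to the string $(\beta_i,\ldots,\beta_i)$.
\end{itemize}
The product $\lambda$ of the $\lambda_i$ is a signed measure on tuples $(\omega^1,\ldots,\omega^r)$, and every tuple of non-zero weight satisfies~\eqref{eq:correction}.

For $I\subset\{1,\ldots,r\}$ consider the central moment
$$c_i(I)=\int\prod_{h\in I}(z_h-m_i^h)\,d\lambda_i(z).$$
It equals $1$ if $I$ is empty, and $0$ if $|I|=1$. For $i\notin S$ it vanishes for all non-empty $I$. For $i\in S$ we have $|c_i(I)|\le r2^r$, since the total variation of $\lambda_i$ is less than $r$.

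Let $g(\omega)=\sum_V\hat g(V)\prod_{i\in V}\omega_i$ be the indicator function of $E$, written as a multilinear polynomial. Expand it around the point $m^h$:
$$g(\omega)=\sum_Ug_h(U)\prod_{i\in U}(\omega_i-m_i^h),\qquad g_h(U)=\sum_{V\supset U}\hat g(V)\prod_{i\in V\setminus U}m_i^h.$$
Let $\Lambda=r4^r$ and $\sigma_h=\bigl(\sum_{U\subset S}\Lambda^{|U|}g_h(U)^2\bigr)^{1/2}$. We claim that, for every $J\subset\{1,\ldots,r\}$,
\begin{equation}\label{eq:product}
\Bigl|\int\prod_{h\in J}g(\omega^h)\,d\lambda\Bigr|
\le\sum_{(U_h)}\ \prod_{h\in J}|g_h(U_h)|\ \prod_{i\in S}\bigl|c_i(\{h\in J\mid i\in U_h\})\bigr|
\le\prod_{h\in J}\sigma_h,
\end{equation}
where the sum is over all families $(U_h)_{h\in J}$ of subsets of $S$. The first inequality is obtained by expanding the product.

For the second one, let us first show that for non-negative $x_h,y_h$
\begin{equation}\label{eq:one}
\sum_{I\subset J}|c_i(I)|\prod_{h\in I}y_h\prod_{h\in J\setminus I}x_h\le\prod_{h\in J}(x_h^2+\Lambda y_h^2)^{1/2}.
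\end{equation}
By homogeneity and continuity we may assume that all $x_h$ equal $1$. Denote the right-hand side by $R$. If $|I|\ge2$ and $h_0\in I$, the Cauchy--Schwarz inequality gives
$$R\ge(1+\Lambda y_{h_0}^2)^{1/2}\Bigl(1+\prod_{h\in I\setminus\{h_0\}}\Lambda y_h^2\Bigr)^{1/2}\ge1+\Lambda\prod_{h\in I}y_h.$$
So the left-hand side of~\eqref{eq:one} is at most $1+2^r\cdot r2^r(R-1)/\Lambda=R$.

Now the second inequality in~\eqref{eq:product} follows, for arbitrary coefficients $g_h(U)$, by induction on $|S|$. It is an equality for empty $S$. Otherwise take $i\in S$, group the terms according to the set $I=\{h\in J\mid i\in U_h\}$, and apply the induction assumption to each group. We get the left-hand side of~\eqref{eq:one} with
$$x_h^2=\sum_{U\subset S\setminus\{i\}}\Lambda^{|U|}g_h(U)^2,\qquad y_h^2=\sum_{U\subset S\setminus\{i\}}\Lambda^{|U|}g_h(U\cup\{i\})^2,$$
and $x_h^2+\Lambda y_h^2=\sigma_h^2$.

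If all $\sigma_h$ are at most $1/(2r)$, then~\eqref{eq:product} implies
$$\int\prod_{h=1}^r\bigl(1-g(\omega^h)\bigr)\,d\lambda\ge2-\Bigl(1+\frac1{2r}\Bigr)^r>0.$$
In this case some tuple of non-zero weight has all its members outside $E$, as required.

It remains to estimate the probability of this case. For fixed $h$, the variables $m_i^h$ are independent, with mean $0$ and second moment $1-1/r$. They are independent of $S$, and $\Lambda q=1/r$. Therefore
$$\E\,\sigma_h^2\le\sum_U(\Lambda q)^{|U|}\sum_{V\supset U}\hat g(V)^2\Bigl(1-\frac1r\Bigr)^{|V\setminus U|}=\sum_V\hat g(V)^2\le\varepsilon.$$
By Markov's inequality, the probability that some $\sigma_h$ exceeds $1/(2r)$ is at most $4r^3\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}\,\textup{(ii)}]
Decreasing $c$ by a factor of at most $2$, we may assume that $1/c$ is an integer. Let
$$b=\lceil92L_0c^{-3/2}\rceil,\qquad r=8b^2+1,$$
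and let $a$ be the least odd number such that $e^{-a/(8b^4)}\le r^{-2}4^{-r}$. We will use $k=3ar$ sequences. This number is odd, and $k=O(b^8)=O(c^{-12})$.

Represent the universal test on $\{\pm1\}^\N$ as the supremum of a computable non-decreasing sequence of non-negative rational-valued functions $\tau_n$, where $\tau_n$ depends on the first $n$ bits and has mean at most $1$. It is enough to find a number $M'$ such that, for every $n$, the string $\beta\res[n]$ is the majority of $k$ strings on which $\tau_n\le M'$. Indeed, the $k$-tuples of infinite sequences whose $n$-bit prefixes have these properties then form a decreasing sequence of non-empty compact sets. A tuple in their intersection consists of random sequences and has majority $\beta$.

\emph{A Gaussian test.} Let $\psi(y)=\max(-1,\min(1,y/b))$. Let $t_n(y)$ be the expected value of $\tau_n$ on independent bits with means $\psi(y_0),\ldots,\psi(y_{n-1})$. Since $\psi$ is odd, these bits are uniformly distributed when $y$ is Gaussian, so $(t_n)$ is a Gaussian test. Consider the convex sets
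$$G_n=\{x\in\R^n\mid\beta_ix_i\ge2/b\ \text{ for all }i<n\}.$$
The infimum of $\ip vx$ over $G_n$ equals $(2/b)\sum_i|v_i|$ if $\beta_iv_i\ge0$ for all $i$, and equals $-\infty$ otherwise. By Proposition~\ref{pr:signs} and the choice of $b$, these sets satisfy~\eqref{eq:target} with the same $C$ for all $n$. Let $M$ be the number given by Proposition~\ref{pr:barycenter}, and let $M'=arM+4r^3+1$.

Fix $n$, and take a strongly log-concave $Y$ with $\E Y\in G_n$ and $\E\,t_n(Y)\le M$. Let $\xi=\beta_i(Y_i-\E Y_i)$. By (G2), $\Pr[\xi\ge s]\le e^{-s^2/2}$ for $s\ge0$. The function $\psi$ is odd and monotone, and $b\psi(y)\ge y-\max(0,y-b)$. Hence, for every $i<n$,
\begin{equation}\label{eq:margin}
\E\,\beta_i\psi(Y_i)\ge\E\,\psi(2/b+\xi)\ge\frac1b\Bigl(\frac2b-\int_{b-1}^\infty e^{-s^2/2}\,ds\Bigr)\ge\frac1{b^2}.
\end{equation}

\emph{The set of errors.} Take independent copies $Y^1,\ldots,Y^a$ of $Y$, and let
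$$Z_i=\frac1a\sum_{l=1}^a\beta_i\psi(Y_i^l),\qquad S=\Bigl\{i<n\Bigm|Z_i<\frac1{2b^2}\Bigr\}.$$
The tuple $(Y^1,\ldots,Y^a)$ is strongly log-concave, and $\sum_{i\in U}Z_i$ is a $\sqrt{|U|/a}$-Lipschitz function of this tuple. If $U\subset S$, then by~\eqref{eq:margin} this sum is below its mean by at least $|U|/(2b^2)$. So (G2) gives
$$\Pr[U\subset S]\le e^{-a|U|/(8b^4)}\le(r^{-2}4^{-r})^{|U|}.$$

\emph{The first group of voters.} Let $\theta_0,\ldots,\theta_{n-1}$ be uniform in $[0,1)$ and independent of each other and of the $Y^l$. For $l=1,\ldots,a$ and $h=1,\ldots,r$, define a string $\alpha^{l,h}$ as follows: its $i$-th bit is $+1$ if the fractional part of $\theta_i+h/r$ is less than $(1+\psi(Y_i^l))/2$, and is $-1$ otherwise.

Given $Y^l$, the bits of $\alpha^{l,h}$ are independent and have means $\psi(Y^l_i)$. Thus $\E\,\tau_n(\alpha^{l,h})\le M$. On the other hand, the average of $\alpha_i^{l,h}$ over $h$ always differs from $\psi(Y_i^l)$ by at most $2/r$. So the average $\bar\alpha$ of all $ar$ strings satisfies
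$$\beta_i\bar\alpha_i\ge\frac1{2b^2}-\frac2r\quad\text{for }i\notin S,\qquad\beta_i\bar\alpha_i\ge-1\quad\text{for }i\in S.$$

\emph{The second group.} Let $E$ be the set of $n$-bit strings where $\tau_n>M'$. Its measure is at most $1/M'$. The probability that some $\alpha^{l,h}$ is in $E$ is at most $arM/M'$. The probability that the conclusion of Proposition~\ref{pr:correction} fails for $S$ is at most $4r^3/M'$. The sum is less than $1$, so we may fix an outcome where neither happens. We get strings $\omega^1,\ldots,\omega^r\notin E$ whose average $\bar\omega$ satisfies
$$|\bar\omega_i|=\frac1r\quad\text{for }i\notin S,\qquad\beta_i\bar\omega_i\ge1-\frac2r\quad\text{for }i\in S.$$

Take each $\alpha^{l,h}$ once and each $\omega^h$ exactly $2a$ times. These $3ar$ strings are outside $E$, and their sum is $ar(\bar\alpha+2\bar\omega)$. Finally,
$$\beta_i(\bar\alpha_i+2\bar\omega_i)\ge\frac1{2b^2}-\frac4r>0\quad\text{for }i\notin S,\qquad\beta_i(\bar\alpha_i+2\bar\omega_i)\ge1-\frac4r>0\quad\text{for }i\in S.$$
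So their majority is $\beta\res[n]$.
\end{proof}

\section{Remarks and extensions}\label{sec:remarks}

\subsection{Other voting rules}

Why do we consider majorities and not other Boolean functions? The reason is that no other rule guarantees any complexity at the output.

\begin{proposition}
Let $f\colon\{\pm1\}^k\to\{\pm1\}$ be applied bitwise to $k$ random sequences. Either the result is a constant sequence for some choice of random inputs, or $f(z)$ is the sign of $\ip wz$ for some integer vector $w$ such that $\ip wz\ne0$ for all $z\in\{\pm1\}^k$.
\end{proposition}

\begin{proof}
Assume that $0$ is in the convex hull of $f^{-1}(1)$ or of $f^{-1}(-1)$. Then this preimage carries a distribution with rational probabilities and uniform marginals. Take a sequence of $k$-tuples that is random for the infinite power of this distribution. By randomness conservation (see~\cite{bhs}) its $k$ components are random, and $f$ is constant along it.

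Otherwise there is an integer vector $w$ such that $\ip wz>0$ on $f^{-1}(1)$. Moreover, $f^{-1}(-1)$ contains no two opposite points. So $f(z)=-1$ implies $f(-z)=1$, and hence $\ip wz<0$.
\end{proof}

In the second case $f$ is a majority with repeated and possibly negated inputs. (If their number is even, we add one more; it changes nothing, since there are no ties.) Thus Theorem~\ref{th:main} describes all the sequences that can be obtained from random inputs by rules that never give a constant output on random inputs.

\subsection{Sparse sets}

We identify subsets of $\N$ with their characteristic sequences. Under $B_p$, each number belongs to the set with probability $p$, independently of the others. Recall that a set is $p$-sparse if it has a $B_p$-random superset. In the next theorem $A$ ranges over the finite subsets of $X$.

\begin{theorem}\label{th:sparse}
There is an absolute constant $L$ such that the following holds for every rational $p\in(0,1)$ and every $X\subset\N$.

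\textup{\textbf{(i)}}~If $X$ is $p$-sparse, then $K(A)\ge|A|\log(1/p)-O(1)$. If $X$ is a union of two $p$-sparse sets, then $K(A)\ge|A|\log\bigl(1/(2\sqrt p)\bigr)-O(1)$.

\textup{\textbf{(ii)}}~If $K(A)\ge|A|\log(L/p)-O(1)$, then $X$ is a union of two $p$-sparse sets.
\end{theorem}

In particular, an infinite set $X$ is a union of two $p$-sparse sets for every rational $p\in(0,1)$ if and only if $K(A)/|A|\to\infty$ as $|A|\to\infty$.

For (ii), unlike Theorem~\ref{th:main}, we rely on the equivalence of fractional and integral expectation thresholds. It was conjectured by Talagrand~\cite{tal10} and proved in~\cite{openai-thresholds}; see~\cite{exposition} for an exposition. Let $V$ be a finite set and let $g$ be a non-negative function on its non-empty subsets. Say that a family $\mathcal G$ of subsets of $V$ \emph{covers} $g$ if every $X\subset V$ with $\sum_{U\subset X}g(U)\ge1$ contains a member of $\mathcal G$. The result says:
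\begin{quote}
there is an absolute integer $L_2\ge1$ such that, for all $p\in(0,1)$, every $g$ with $\sum_Ug(U)p^{|U|}\le1/2$ has a cover $\mathcal G$ with $\sum_{A\in\mathcal G}(p/L_2)^{|A|}\le1/2$.
\end{quote}
We combine it with an identity of Li~\cite{li}. To handle the enumeration of the test, we split it into dyadic pieces, as in the maximal inequality of Christ and Kiselev~\cite{christ-kiselev}.

\begin{proof}
\textbf{(i)} The sum of $2^{-K(A)}p^{-|A|}$ over the finite subsets $A$ of $R$ is a lower semicomputable function of $R$ with $B_p$-integral at most $1$. This gives the first claim. For the second one, note that one of the two random sets contains at least half of $A$. For fixed $A$, a $B_p$-distributed set does so with probability at most $(2\sqrt p)^{|A|}$. Now argue as in Theorem~\ref{th:main}\,(i).

\textbf{(ii)} Let $L=2L_2$ and $\delta=1/\log(L_2/p)$, so that $p/L=(p/L_2)^{1+\delta}$. We first show that, for $0<w\le1/2$, every $g$ with $\sum_Ug(U)p^{|U|}\le w$ has a cover $\mathcal G$ such that
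\begin{equation}\label{eq:gain}
\sum_{A\in\mathcal G}(p/L)^{|A|}\le(2w)^{1+\delta}.
\end{equation}
Apply the quoted result to the sum of $\lfloor1/(2w)\rfloor\ge1/(4w)$ copies of $g$ placed on disjoint copies of $V$. All members of the resulting cover are non-empty, and those that lie in one copy of $V$ cover the corresponding copy of $g$. So for some copy we get a cover with $\sum_A(p/L_2)^{|A|}\le2w$. Raising the terms to the power $1+\delta$, we get~\eqref{eq:gain}.

Let $\chi_i(R)=(1_{i\in R}-p)/\sqrt{p(1-p)}$. The products $\chi_U=\prod_{i\in U}\chi_i$ are orthonormal with respect to $B_p$. For a function $f$ of finitely many coordinates, let $\hat f(U)$ be its coefficients in this system, and consider the seminorm
$$\|f\|_X=\Bigl(\sum_{\varnothing\ne U\subset X}p^{-|U|}\hat f(U)^2\Bigr)^{1/2}.$$

Fix $m\ge10$. Take a computable (uniformly in $m$) sequence of clopen sets $\varnothing=E_0\subset E_1\subset\ldots$ whose union has $B_p$-measure less than $2^{-m}$ and contains all non-random sets. Let $f_t$ be the indicator function of $E_s$ for $t=B_p(E_s)$, and interpolate linearly between these values of $t$.

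Consider the dyadic intervals $I=[t,t']\subset[0,2^{-m}]$ of length $2^{-m-j}$, where $j\ge1$, such that $t'\le B_p(E_s)$ for some $s$. They can be enumerated, and there are at most $2^j$ of them for each $j$. The function $f_I=f_{t'}-f_t$ depends on finitely many coordinates, has rational values in $[0,1]$, and has mean $2^{-m-j}$. For non-empty $U$ let
$$g_I(U)=16j^4p^{-|U|}\hat f_I(U)^2.$$
These numbers are rational, and by Parseval's identity
$$\sum_Ug_I(U)p^{|U|}\le16j^42^{-m-j}\le1/2.$$
By exhaustive search, find a cover of $g_I$ for which the left-hand side of~\eqref{eq:gain} is minimal. Let $\mathcal G_m$ be the union of these covers over all $I$. This family is enumerable uniformly in $m$, and
$$\sum_{A\in\mathcal G_m}(p/L)^{|A|}\le\sum_{j\ge1}2^j\bigl(32j^42^{-m-j}\bigr)^{1+\delta}=O(2^{-m}),$$
with a constant that depends only on $p$. The weights $2^{m/2}(p/L)^{|A|}$, for all $m$ and all $A\in\mathcal G_m$, thus have a finite sum. Hence
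\begin{equation}\label{eq:simple}
K(A)\le|A|\log(L/p)-m/2+O(1)\qquad\text{for }A\in\mathcal G_m.
\end{equation}

Assume that $X$ is not covered by two random sets. We show that $X$ contains a member of every $\mathcal G_m$; by~\eqref{eq:simple} this contradicts the assumption of (ii). By compactness, there is an $s$ such that no two sets outside $E_s$ cover $X$. Let $n$ be such that $E_0,\ldots,E_s$ depend only on the coordinates in $[n]$. Then no two sets outside $E_s$ cover $X\cap[n]$ either. Li's kernel
$$\prod_{i\in X\cap[n]}\Bigl(1-\frac{1-p}p\,\chi_i(R)\chi_i(R')\Bigr)$$
vanishes unless $R\cup R'$ covers $X\cap[n]$. Multiply it by $f(R)f(R')$, where $f=1-1_{E_s}$, and integrate over independent $R$ and $R'$. We get
$$\sum_{U\subset X\cap[n]}\Bigl(-\frac{1-p}p\Bigr)^{|U|}\hat f(U)^2=0.$$
Since $\hat f(\varnothing)\ge1/2$, it follows that $\|1_{E_s}\|_X=\|f\|_X\ge1/2$.

The binary expansion of $B_p(E_s)$ represents $1_{E_s}$ as a sum of functions $f_I$, at most one for each $j\ge1$. If this sum is infinite, it converges in the finite-dimensional space of functions of the first $n$ coordinates. As $\sum_j1/(4j^2)<1/2$, one of the terms has $\|f_I\|_X\ge1/(4j^2)$. This means that $\sum_{U\subset X}g_I(U)\ge1$, so $X$ contains a member of $\mathcal G_m$.
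\end{proof}

Two sets cannot be replaced by one, even if the density is allowed to be close to $1$. The example is the usual coupon collector one.

\begin{proposition}
There is an infinite set $X$ whose finite subsets satisfy $K(A)/|A|\to\infty$ as $|A|\to\infty$, and which is not $p$-sparse for any rational $p\in(0,1)$.
\end{proposition}

\begin{proof}
Split $\N$ into consecutive blocks of lengths $b_j=\lceil\log\log(j+4)\rceil$. Choose one point in each block, uniformly and independently, and let $X$ be random for this distribution. A finite set $A$ with at most one point in each block is contained in the chosen set with probability $\prod_j1/b_j$, where the product is over the blocks that $A$ meets. As in Theorem~\ref{th:sparse}\,(i), we get $K(A)\ge\sum_j\log b_j-O(1)$ for finite $A\subset X$, with the sum over the same blocks. Since $b_j\to\infty$, the first claim follows.

On the other hand, $\sum_j(1-p)^{b_j}=\infty$. So the sets that meet all the blocks form an effectively closed $B_p$-null class, and none of them is $B_p$-random.
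\end{proof}

We do not know a criterion of this kind for a single $p$-sparse set.

\subsection{Sums of Gaussian sequences}

For Gaussian sources no rounding is needed, and Proposition~\ref{pr:barycenter} gives a version of the theorem of Hua, Song and Tudose for individual sequences.

\begin{theorem}\label{th:gauss}
For $x\in\R^\N$ the following conditions are equivalent:

\textup{\textbf{(a)}}~$x$ is a sum of finitely many $\gamma$-random sequences;

\textup{\textbf{(b)}}~there is a number $C$ such that $|\ip ux|\le C|u|\sqrt{K(u)}$ for all rational vectors $u$;

\textup{\textbf{(c)}}~for some positive integer $m$, the sequence $x/m$ is a sum of three $\gamma$-random sequences.
\end{theorem}

\begin{proof}
Clearly (c) implies (a). The function $\sum_{u\ne0}2^{-K(u)}\exp\bigl(\ip uy^2/(4|u|^2)\bigr)$ is lower semicomputable in $y$ and has integral at most $\sqrt2$. So every $\gamma$-random sequence satisfies (b). This condition is preserved under addition, so (a) implies (b).

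Assume (b), and let $v\in\R^n$ be such that $\Gamma(v)$ is finite. Let $u_j$ be a vector at which $\Delta_j(v)$ is attained, and let $u_{-1}=0$. Since $K(u_j-u_{j-1})=O(2^j)$, we can apply (b) to these differences and add the results. We get
$$|\ip{u_j}x|\le C'\bigl(\Gamma(v)+|v|\bigr),$$
where $C'$ depends only on $C$. The part of $u_j$ outside $[n]$ has norm at most $\Delta_j(v)$ and, for fixed $n$, complexity $O(2^j)$. Its scalar product with $x$ tends to $0$, because $2^{j/2}\Delta_j(v)\to0$. The part inside $[n]$ tends to $v$. So the same bound holds for $|\ip vx|$.

Take an integer $m\ge C'L_0$. Then the one-point sets $\{(x/m)\res[n]\}$ satisfy~\eqref{eq:target} with the same constant for all $n$. Choose a Gaussian test such that $\sup_nt_n$ is finite only on random sequences and
\begin{equation}\label{eq:bounded}
t_n(y)\ge\sum_{i<n}2^{-i-2}\min(|y_i|,n).
\end{equation}
Proposition~\ref{pr:barycenter} gives a number $M$ and, for each $n$, a strongly log-concave $Y$ with mean $(x/m)\res[n]$ and $\E\,t_n(Y)\le M$.

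Song~\cite[Lemma 2.4]{song} proved that if $G$ is a standard Gaussian vector and $\Psi\colon\R^n\to\R^n$ is $2$-Lipschitz, then $\Psi(G)-\E\Psi(G)$ is a sum of two (dependent) standard Gaussian vectors. By (G2) this applies to $\E Y-Y$. So $(x/m)\res[n]=Y+G_1+G_2$, where $G_1,G_2$ are standard Gaussian. For some outcome, $t_n$ is at most $M+2$ on all three summands.

By~\eqref{eq:bounded}, each coordinate of these summands stays bounded as $n\to\infty$. Take a subsequence along which all coordinates converge. The three limit sequences have sum $x/m$. Every $t_n$ is at most $M+2$ on them, by continuity and monotonicity, so they are random.
\end{proof}

Three cannot be replaced by two in (c), because of a parity obstruction known for distributions~\cite{lss}. Let $x$ be a uniformly random sequence of $\pm1$. The test used at the beginning of the proof is integrable for the uniform measure too (by Hoeffding's inequality), so $x$ satisfies (b). If $x/m=y+z$, then $\cos(\pi my_i)+\cos(\pi mz_i)=0$ for all $i$. But for $\gamma$-random $y$ and $z$, the averages of both terms tend to $e^{-\pi^2m^2/2}>0$.

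\end{document}
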